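\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\title{Online Collusion-Free Matchings \\ in Consistency Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\eset}{\emptyset}
\newcommand{\seq}{\subseteq}
\newcommand{\sm}{\setminus}
\newcommand{\ra}{\rightarrow}
\newcommand{\la}{\leftarrow}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\cl}{\mathrm{cl}}

\begin{document}

\maketitle

\begin{abstract}
We study teaching when concepts $c_1,c_2,\ldots$ arrive one at a time and each
of them must be matched, immediately and permanently, with a labeled sample.
The greedy matching in the consistency graph spends at most
$\lceil\log t\rceil$ examples on $c_t$, but it is not collusion-free. Its
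collusion-free variant, designed for Preference-Based Teaching (PBT), may need
$t-1$ examples. We show that a PBT-teacher who may insert each new concept
anywhere into the preference ordering needs fewer than
$\log t+\frac12\log\log t+3$ examples for $c_t$. This holds over every domain,
without any knowledge of future concepts, and without revising any earlier
decision. We also show that the bound is optimal up to an additive constant.
A known class of $m$ concepts requires $\lfloor\log m\rfloor$ examples in the
worst case, so not knowing the class raises the worst-case cost by
$\frac12\log\log m\pm O(1)$. The upper bound rests on an isoperimetric
inequality for teaching sets that is valid for all finite concept classes.
Finally, every collusion-free online teacher, preference-based or not, can be
forced to use $(1-o(1))\log m$ examples on a class of at most $m$ concepts for
which one example per concept suffices in hindsight.
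\end{abstract}

\section{Introduction} \label{sec:introduction}

Let $C$ be a finite class of concepts $c:X\ra\{0,1\}$. A \emph{sample} is a
finite set $S$ of labeled examples $(x,b)\in X\times\{0,1\}$, and $c$ is
\emph{consistent} with $S$ if $c(x)=b$ for all $(x,b)\in S$. The
\emph{consistency graph} joins every concept to the samples it is consistent
with. A matching $M$ that saturates $C$ provides each concept $c$ with its own
sample $M(c)$, and the \emph{cost} of $M$ is $\max_{c\in C}|M(c)|$. If $M(c)$
is to teach $c$, and not merely to encode it, one asks for one of the following
properties:
\begin{enumerate}
\item
$M$ has the \emph{no-clash property} if there are no concepts $c\neq c'$ such
that $c$ is consistent with $M(c')$ and $c'$ is consistent with $M(c)$.
By~\cite{KSZ2019}, this characterizes collusion-freeness in the sense of
Goldman and Mathias~\cite{GM1996}.
\item
$M$ has the \emph{PBT-property} with respect to a linear ordering $\succ$ of
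$C$ if no concept $c'\succ c$ is consistent with $M(c)$. The learner then
recovers $c$ as the most preferred concept that fits the
sample~\cite{GRSZ2017}. This property implies the first one.
\end{enumerate}

Simon~\cite{S2024}, building on Ferri et al.~\cite{FGHHT2024}, analyzes two
procedures that run through a list $c_1,c_2,\ldots$ of concepts. The first,
$P_{greedy}$, gives $c_t$ a smallest consistent sample that is still free.
Whatever the list is, this sample has size at most
$\lceil\log t\rceil$.\footnote{Further bounds on the cost of greedy matchings
can be found in~\cite{ST2025}.} The second, $P^{PBT}_{greedy}$, gives $c_t$ a
smallest consistent sample that rules out $c_1,\ldots,c_{t-1}$. Neither
procedure looks ahead, so the class can be enlarged without invalidating any
sample already in use. But each of them has a defect.

\begin{example} \label{ex:defects}
Suppose that $c_1(x)=c_2(x)=b$ and that $\{(x,b)\}$ is the first non-empty
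sample tried by $P_{greedy}$. Then $c_1$ receives $\eset$, $c_2$ receives
$\{(x,b)\}$, and the two concepts clash. Suppose next that
$c_1,\ldots,c_{t-1}$ are the indicator functions of $t-1$ points and that $c_t$
is the all-zero concept. Then $P^{PBT}_{greedy}$ spends $t-1$ examples
on~$c_t$.
\end{example}

Can a procedure without look-ahead be collusion-free and have logarithmic cost?
To make the question precise, let $c_1,c_2,\ldots$ be distinct concepts and put
$C_t=\{c_1,\ldots,c_t\}$. An \emph{online teacher} initially knows nothing but
the domain $X$. In round $t$ it is shown $c_t$ and fixes, once and for all, a
sample $M(c_t)$ that $c_t$ is consistent with. It is an \emph{online no-clash
teacher} if no clash ever occurs. An \emph{online PBT-teacher} moreover inserts
$c_t$ into the current ordering of $C_{t-1}$, at a position of its choice, so
that $M$ has the PBT-property on $C_t$. Note that $c_t$ can be placed ahead of
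an earlier concept $c_s$ only if it is ruled out by $M(c_s)$, a sample that was
chosen when $c_t$ was still unknown.

If the class $C$ is known in advance, the least cost of a matching with the
PBT-property, over all orderings, is the recursive teaching dimension (RTD) of
$C$~\cite{GRSZ2017}. Its maximum over all classes of at most $m$ concepts is
$\lfloor\log m\rfloor$~\cite{DFSZ2014}.\footnote{As far as we know, all earlier
bounds for collusion-free teaching assume that the whole class is given. This
includes the quadratic upper bound in terms of the
VC-dimension~\cite{HWLW2017} and the recent lower bounds that match
it~\cite{Q2026a,Q2026b}. In the sequential models of~\cite{MCVZS2019}, the
examples are presented one at a time, but the class is fixed.}

\bigskip\noindent
Put $\lambda(m)=\log m+\frac12\log\log m$. We prove the following results:
\begin{enumerate}
\item
Over every domain there is an online PBT-teacher with
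$|M(c_t)|<\lambda(t)+3$ for all $t\ge2$. The method extends to arbitrary label
sets and to classes from which concepts may also be withdrawn. A second teacher
runs in polynomial time and uses $O(\log^2t)$ examples. Both are described in
Section~\ref{sec:upper}.
\item
For $m\ge256$ and a large enough domain, every online PBT-teacher can be forced
to use more than $\lambda(m)-5$ examples within $m$ rounds. Thus the optimal
online cost is
\[ \log m+\tfrac12\log\log m\pm O(1) \enspace . \]
This is shown in Section~\ref{subsec:lb-pbt}.
\item
Under the same conditions, every online no-clash teacher can be forced to use
$\lfloor\log m-2\log\log m\rfloor$ examples within $m$ rounds, even on a class
of RTD at most~$1$. Hence the first teacher is asymptotically optimal among all
collusion-free online teachers, in its worst-case cost as well as in its
competitive ratio. This is shown in Section~\ref{subsec:lb-nc}.
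\end{enumerate}
The main tool, developed in Section~\ref{sec:hulls}, is a version of the
vertex-isoperimetric inequality of the Boolean cube that does not depend on the
size of the domain.

\begin{description}
\item[Conventions:] All concept classes are finite. The domain $X$ is non-empty
and may be infinite. Logarithms are to base $2$.
\end{description}

\section{Isoperimetry and Hulls of Concept Classes} \label{sec:hulls}

Section~\ref{subsec:iso} introduces a measure for concept classes and shows
that a class of intermediate measure contains many concepts with small teaching
sets. Section~\ref{subsec:hulls} uses this to enclose every small class in a
hull. The hull consists of the concepts that an online teacher should provide
for before they arrive.

\subsection{An Isoperimetric Inequality for Teaching Sets} \label{subsec:iso}

For a class $A$ and a sample $S$, let $A[S]$ be the set of concepts in $A$ that
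are consistent with $S$. We abbreviate $A[\{(x,b)\}]$ by $A[x,b]$. The sample
$S$ is \emph{realizable by $A$} if $A[S]\neq\eset$, and it is a \emph{teaching
set for $f$ in $A$} if $A[S]=\{f\}$. Let $\TD(f,A)$ be the least size of such a
teaching set. Directly from the definition,
\begin{align}
\TD(f,A) &\le \TD(f,B) && \text{if } f\in A\seq B , \label{eq:td-mono} \\
\TD(f,A) &\le |S|+\TD(f,A[S]) && \text{if } f\in A[S] . \label{eq:td-restrict}
\end{align}
For $h\ge1$, the \emph{$h$-boundary} of $A$ is
\[ \partial_hA=\{f\in A:\TD(f,A)<h\} \enspace . \]
Set $p_0(A)=1$ if $A\neq\eset$ and $p_0(\eset)=0$. For $h\ge1$, set
\[
p_h(A)=\max_{x\in X}\ \frac{p_{h-1}(A[x,0])+p_{h-1}(A[x,1])}{2} \enspace .
\]
The maximum exists because all values are multiples of $2^{-h}$ in $[0,1]$. In
words, $p_h(A)$ is the largest fraction of the leaves of a complete decision
tree of depth $h$ that can be reached by concepts from $A$.\footnote{The
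quantity $2^hp_h(A)$ is Bhaskar's thicket shatter function~\cite{B2021}. The
underlying trees are the mistake trees of Littlestone~\cite{L1988}.}

\begin{lemma} \label{lem:measure}
For all classes $A,B$ and all $h\ge0$:
\begin{enumerate}
\item If $A\seq B$, then $p_h(A)\le p_h(B)$.
\item $p_h(A\cup B)\le p_h(A)+p_h(B)$ and $p_h(A)\le2^{-h}|A|$.
\item $p_{h+1}(A)\ge p_h(A)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity, subadditivity, and the equations $p_h(\eset)=0$ and
$p_h(\{f\})=2^{-h}$ hold for $h=0$ and are preserved by the recursion. This
gives the first two assertions. The third one follows by applying subadditivity
to $A=A[x,0]\cup A[x,1]$ for any $x\in X$.
\end{proof}

\begin{theorem} \label{th:iso}
For every class $A$ and every $h\ge1$,
\[
\sqrt{\frac2h}\cdot p_h(A)\bigl(1-p_h(A)\bigr)
\ \le\ p_{h-1}(A)-p_h(A)\ \le\ p_h(\partial_hA) \enspace .
\]
\end{theorem}

\begin{proof}
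We use induction on $h$. Let $h=1$. If $|A|=1$, the three terms equal
$\sqrt2/4$, $1/2$ and $1/2$. If $|A|\neq1$, all three vanish. Now let $h\ge2$.

For the second inequality, choose $x$ that attains the maximum in the
definition of $p_{h-1}(A)$, and write $A_b=A[x,b]$. By~(\ref{eq:td-restrict}),
we have $\partial_{h-1}A_b\seq(\partial_hA)[x,b]$. Since $x$ also competes in
the definitions of $p_h(A)$ and $p_h(\partial_hA)$, the induction hypothesis
yields
\[
p_{h-1}(A)-p_h(A)
\le\frac12\sum_{b=0}^1\bigl(p_{h-2}(A_b)-p_{h-1}(A_b)\bigr)
\le\frac12\sum_{b=0}^1p_{h-1}(\partial_{h-1}A_b)
\le p_h(\partial_hA) \enspace .
\]

For the first inequality, choose instead $x$ that attains the maximum in the
definition of $p:=p_h(A)$, and write again $A_b=A[x,b]$. The two numbers
$a_b=p_{h-1}(A_b)$ are of the form $p\pm\Delta$ with $\Delta\ge0$. Put
$v=p(1-p)\le1/4$. By monotonicity,
\[ p_{h-1}(A)\ge\max\{a_0,a_1\}=p+\Delta \enspace , \]
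so we are done if $\Delta\ge\sqrt{2/h}\cdot v$. Otherwise
$\Delta^2<2v^2/h\le v/(2h)$. Since $x$ competes in the definition of
$p_{h-1}(A)$, the induction hypothesis now yields
\begin{align*}
p_{h-1}(A)-p
&\ge\frac12\sum_{b=0}^1\bigl(p_{h-2}(A_b)-p_{h-1}(A_b)\bigr)
\ge\sqrt{\frac2{h-1}}\cdot\frac12\sum_{b=0}^1a_b(1-a_b) \\
&=\sqrt{\frac2{h-1}}\,(v-\Delta^2)
\ge\sqrt{\frac2{h-1}}\left(1-\frac1{2h}\right)v
\ge\sqrt{\frac2h}\cdot v \enspace .
\end{align*}
The last step uses $(1-\frac1{2h})^2\ge\frac{h-1}h$.
\end{proof}

If $|X|=h$, then $p_h(A)$ is the density of $A$ in the Boolean cube, and
$\partial_hA$ is the set of concepts in $A$ that have a neighbor outside $A$.
In this case the comparison of the two outer terms is, up to the constant, a
familiar consequence of Harper's theorem~\cite{H1966}, and the Hamming ball of
radius $h/2$ shows that the order $1/\sqrt h$ cannot be improved. Proving
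inequalities on the cube by an induction of this kind is also classical, see
for instance~\cite{B1997}. What we need is that Theorem~\ref{th:iso} holds over
every domain, with a parameter $h$ that we are free to choose.

\subsection{Hulls} \label{subsec:hulls}

Let $h\ge2$. We use the following notions:
\begin{enumerate}
\item
A class $P$ is \emph{$h$-small} if $p_h(P)\le1/(4\sqrt h)$. By
Lemma~\ref{lem:measure}, subclasses of $h$-small classes are $h$-small, and so
is every class of size at most
\[ m_h:=\frac{2^h}{4\sqrt h} \enspace . \]
\item
A class $A$ is an \emph{$h$-extension of $P$} if $\partial_hA\seq P\seq A$. In
other words, $A$ contains $P$, and $\TD(f,A)\ge h$ for every $f\in A\sm P$.
\item
An $h$-extension $A$ is \emph{thin} if $p_h(A)<1/4$.
\end{enumerate}
The measure of an $h$-extension of an $h$-small class cannot take intermediate
values:

\begin{lemma} \label{lem:gap}
Let $P$ be $h$-small. Then every $h$-extension $A$ of $P$ with $p_h(A)\le3/4$
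is thin.
\end{lemma}

\begin{proof}
Put $p=p_h(A)$. Theorem~\ref{th:iso} and $\partial_hA\seq P$ give
\[
p(1-p)\le\sqrt{h/2}\cdot p_h(P)\le\frac1{4\sqrt2}<\frac3{16} \enspace .
\]
Hence $p\notin[1/4,3/4]$.
\end{proof}

\begin{lemma} \label{lem:hull-exists}
Every $h$-small class $P$ has a thin $h$-extension that contains all thin
$h$-extensions of $P$.
\end{lemma}

\begin{proof}
The class $P$ is a thin $h$-extension of itself. If $A$ and $B$ are thin
$h$-extensions of $P$, then $A\cup B$ is an $h$-extension of $P$
by~(\ref{eq:td-mono}). It satisfies $p_h(A\cup B)<1/2$, so it is thin by
Lemma~\ref{lem:gap}. It remains to show that $P$ has only finitely many thin
$h$-extensions, even if $X$ is infinite.
\begin{description}
\item[Claim:]
Let $A$ be a thin $h$-extension of $P$. Then every sample $S$ with $|S|\le2$
that is realizable by $A$ is realizable by $P$.
\end{description}
Suppose that $B=A[S]$ is non-empty and disjoint from $P$.
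By~(\ref{eq:td-restrict}), $\TD(f,B)\ge h-2$ for all $f\in B$. Thus
$\partial_jB=\eset$ for $1\le j\le h-2$, and Theorem~\ref{th:iso} gives
$p_{h-2}(B)=p_0(B)=1$. Now Lemma~\ref{lem:measure} implies
$p_h(A)\ge p_h(B)\ge1/4$. This contradiction proves the claim.

Call $x,x'\in X$ equivalent if $c(x)=c(x')$ for all $c\in P$. There are at most
$2^{|P|}$ equivalence classes. By the claim, every concept in a thin
$h$-extension of $P$ is constant on each of them. Only finitely many concepts
have this property.
\end{proof}

We call the class from Lemma~\ref{lem:hull-exists} the \emph{$h$-hull} of $P$
and denote it by $H_h(P)$. The claim, applied to $S=\eset$, shows that
$H_h(\eset)=\eset$.

\begin{lemma} \label{lem:hull}
Let $P$ be $h$-small and let $P'\seq P$.
\begin{enumerate}
\item $H_h(P')\seq H_h(P)$.
\item If $P$ is also $(h+1)$-small, then $H_{h+1}(P)\seq H_h(P)$.
\item
The concepts in $H_h(P)\sm H_h(P')$ can be enumerated as $f_1,\ldots,f_r$ so
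that
\[
\TD\bigl(f_i,\,H_h(P')\cup\{f_1,\ldots,f_i\}\bigr)<h
\quad\text{for } i=1,\ldots,r \enspace .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By~(\ref{eq:td-mono}), $H_h(P')\cup P$ is an $h$-extension of $P$. Its
$p_h$-value is below $1/2$, so it is thin by Lemma~\ref{lem:gap} and therefore
contained in $H_h(P)$. This proves the first assertion.

The class $A=H_{h+1}(P)$ is an $h$-extension of $P$ because
$\partial_hA\seq\partial_{h+1}A$. Moreover $p_h(A)\le2p_{h+1}(A)<1/2$. So $A$
is a thin $h$-extension of $P$, which proves the second assertion.

For the third one, consider a class $A$ with $H_h(P')\subsetneq A\seq H_h(P)$.
We have $p_h(A)<1/4$. By the maximality of $H_h(P')$, the class $A$ is not an
$h$-extension of $P'$. Hence some $f\in A\sm P'$ satisfies $\TD(f,A)<h$. This
$f$ does not belong to $H_h(P')$, since otherwise~(\ref{eq:td-mono}) would give
$\TD(f,A)\ge\TD(f,H_h(P'))\ge h$. Starting with $A=H_h(P)$, we remove such a
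concept $f$ again and again until $H_h(P')$ is left. The removed concepts, in
reverse order, form the required enumeration.
\end{proof}

The idea of keeping a maximal small set of endangered vertices, and of serving
them before they are requested, goes back to the work of Feldman, Friedman and
Pippenger on nonblocking networks~\cite{FFP1988}. There it is applied to
ordinary matchings, and an expansion hypothesis on the graph keeps the set
small. Here this role is taken by Theorem~\ref{th:iso}, which needs no
hypothesis.

\section{Online Matchings with the PBT-Property} \label{sec:upper}

Section~\ref{subsec:hull-teacher} turns hulls into an online teacher. That
teacher is not designed to be computationally efficient.
Section~\ref{subsec:poly} presents one that is, at the expense of larger
samples.

\subsection{The Hull Teacher} \label{subsec:hull-teacher}

A \emph{PBT-list} for a class $Q$ lists the concepts of $Q$, each together with
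a sample that it is consistent with and that none of its predecessors is
consistent with. Earlier entries are regarded as preferred. A PBT-list remains
a PBT-list when entries are deleted. It also remains one when a concept
$f\notin Q$ is appended together with a teaching set for $f$ in $Q\cup\{f\}$.

The sequence $m_2,m_3,\ldots$ is increasing and unbounded. Let $h_t$ be the
least $h\ge2$ with $t\le m_h$. Then $h_1\le h_2\le\ldots$, and $C_t$ is
$h$-small for all $h\ge h_t$. Put $C_0=\eset$. The following procedure
$P_{hull}$ keeps a private PBT-list for $H_{h_t}(C_t)$. This list will in
general contain concepts that have not arrived and may never arrive.
\begin{description}
\item[Initialization:] The list is empty.
\item[Round $t$:] Set $h\la h_t$.
\begin{enumerate}
\item Delete from the list all concepts outside $H_h(C_{t-1})$.
\item
Append the concepts of $H_h(C_t)\sm H_h(C_{t-1})$ in the order $f_1,\ldots,f_r$
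from Lemma~\ref{lem:hull}. Equip $f_i$ with a smallest teaching set in
$H_h(C_{t-1})\cup\{f_1,\ldots,f_i\}$.
\item
Let $M(c_t)$ be the sample that $c_t$ has in the list. Insert $c_t$ into the
ordering of $C_{t-1}$ according to its position in the list.
\end{enumerate}
\end{description}

\begin{theorem} \label{th:upper}
Over every domain, $P_{hull}$ is an online PBT-teacher. For every sequence of
concepts and every $t\ge2$, it achieves
\[ |M(c_t)|<\log t+\tfrac12\log\log t+3 \enspace . \]
\end{theorem}

\begin{proof}
We show by induction that, after round $t$, the list is a PBT-list for
$H_{h_t}(C_t)$ all of whose samples have size less than $h_t$. At the beginning
of round $t$, the list contains all of $H_{h_t}(C_{t-1})$. For $t=1$ this class
is empty, and for $t\ge2$ the second part of Lemma~\ref{lem:hull} gives
$H_{h_t}(C_{t-1})\seq H_{h_{t-1}}(C_{t-1})$. Hence Step~1 leaves a PBT-list for
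$H_{h_t}(C_{t-1})$ whose samples have size less than $h_t$. By the first and
the third part of the same lemma, Step~2 extends it to a PBT-list for
$H_{h_t}(C_t)$ with the same bound on the sample sizes. This completes the
induction.

Since $C_t\seq H_{h_t}(C_t)$, Step~3 can be carried out. Since
$C_{t-1}\seq H_{h_t}(C_{t-1})$, a concept that has arrived is never deleted. It
therefore keeps its sample and its position relative to the other concepts that
have arrived. The announced ordering and samples thus form a sublist of a
PBT-list, and $P_{hull}$ is an online PBT-teacher with
$|M(c_t)|\le k:=h_t-1$.

Let $t\ge2$ and $L=\log t\ge1$. As $m_2<1$, we have $k\ge2$, and the minimality
of $h_t$ gives $m_k<t$. This can be written as $k-\frac12\log k<L+2$. The
number $k_0=L+\frac12\log L+3$ is at most $4L$, so that
$k_0-\frac12\log k_0\ge L+2$. The function $u\mapsto u-\frac12\log u$ is
increasing for $u\ge1$. Hence $k<k_0$.
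\end{proof}

The hull depends on the current class only, and not on its history. We can
therefore allow concepts to be withdrawn as well. In this case the teacher is
bound by its decisions about a concept for as long as that concept is present.

\begin{corollary} \label{cor:dynamic}
Fix $h\ge2$. Suppose that concepts arrive and are withdrawn in an arbitrary,
possibly infinite, sequence, and that the class $P$ of present concepts is
$h$-small at all times. (It suffices that $|P|\le2^h/(4\sqrt h)$ at all times.)
Then the PBT-property can be maintained with samples of size less than $h$.
\end{corollary}

\begin{proof}
Keep a PBT-list for $H_h(P)$. Handle an arrival as in Steps~2 and~3 of
$P_{hull}$. When $c$ is withdrawn, restrict the list to $H_h(P\sm\{c\})$, which
is a subclass of $H_h(P)$ by Lemma~\ref{lem:hull}.
\end{proof}

\begin{remark}
Theorem~\ref{th:upper} also holds for concepts $c:X\ra Y$ with an arbitrary
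label set $Y$. Run $P_{hull}$ on the graphs of the concepts, viewed as binary
concepts over $X\times Y$. In the sample for $c$, replace each example located
at a point $(x,y)$ by $(x,c(x))$. The new sample rules out every concept that
the old one ruled out.
\end{remark}

\subsection{A Polynomial-Time Teacher} \label{subsec:poly}

In this section, $X$ is finite and linearly ordered, and concepts are given by
their tables of values. Put $r_t=\lfloor\log t\rfloor+1$, so that $t<2^{r_t}$.
For a class $P$, let $\cl_r(P)$ be the class of all concepts $f$ such that
every sample of size at most $r$ that $f$ is consistent with is realizable
by~$P$. Then $P\seq\cl_r(P)$, and
\begin{equation} \label{eq:closure}
W\seq\cl_r(P)\ \text{ and }\ r\le r'\quad\text{imply}\quad
\cl_{r'}(W)\seq\cl_r(P) \enspace .
\end{equation}
Let $K_\tau=\cl_{r_\tau}(C_\tau)$. The next lemma combines two known devices:
the halving algorithm~\cite{L1988} and the conversion of a query learner into a
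teacher by means of counterexamples~\cite{GM1996}.

\begin{lemma} \label{lem:halving}
The class $K_\tau$ has a PBT-list whose samples $U_\tau(f)$ have size less than
$r_\tau$. Given $C_\tau$, one can compute $U_\tau(f)$, and compare the
positions of two concepts, in time polynomial in $\tau$ and $|X|$.
\end{lemma}

\begin{proof}
Let $f\in K_\tau$ and $V_0=C_\tau$. For $j=0,1,\ldots$, let $g_j$ be the
pointwise majority vote of $V_j$, with ties resolved in favor of $0$. Stop if
$f=g_j$. Otherwise let $x_{j+1}$ be the least point at which $f$ and $g_j$
differ, and put $V_{j+1}=V_j[x_{j+1},f(x_{j+1})]$. We have
$|V_j|\le\tau2^{-j}$, while $f\in K_\tau$ implies $V_j\neq\eset$ as long as
$j\le r_\tau$. So the process stops at some $j<r_\tau$. Put
$U_\tau(f)=\{(x_i,f(x_i)):1\le i\le j\}$.

The sequence $(x_1,\ldots,x_j,\infty)$ determines $f$, because
$f(x_i)=1-g_{i-1}(x_i)$ and $f=g_j$. List the concepts in decreasing
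lexicographic order of their sequences, where $\infty$ exceeds every point of
$X$. Suppose that $f'$ precedes $f$ and that their sequences first differ in
position $i$. Then both processes have the same $g_{i-1}$, and the entry $x_i$
of $f$ is the smaller one. Hence $f'(x_i)=g_{i-1}(x_i)\neq f(x_i)$, so $f'$ is
not consistent with $U_\tau(f)$.
\end{proof}

\begin{theorem} \label{th:poly}
There is an online PBT-teacher with $|M(c_t)|<r_t^2+r_t$ that performs round
$t$ in time polynomial in $t$ and $|X|$.
\end{theorem}

\begin{proof}
The teacher permanently assigns to each $c_s$ a level
$\ell_s\in\{1,\ldots,s\}$ and a sample $T_s$ of size at most $r_s^2$ that $c_s$
is consistent with. It maintains two invariants:
\begin{description}
\item[(I1)] $c_s\in K_\tau$ for all $\tau\ge\ell_s$. (For $\tau\ge s$ this is
automatic.)
\item[(I2)] No concept of level less than $\ell_s$ is consistent with $T_s$.
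\end{description}
It sets $M(c_s)=T_s\cup U_{\ell_s}(c_s)$. It prefers lower levels to higher
ones, and it orders the concepts of level $\tau$ as in the list for $K_\tau$.
The PBT-property and the size bound then follow from the invariants and
Lemma~\ref{lem:halving}.

Put $\ell_1=1$ and $T_1=\eset$. In round $t\ge2$, the teacher uses the
following greedy set-cover test for a class $W\seq C_{t-1}$. It picks, up to
$r_t^2$ times, an example $(x,c_t(x))$ that rules out as many of the remaining
concepts of $W$ as possible. The test succeeds if no concept remains. If
$c_t\notin\cl_{r_t}(W)$, then each step rules out at least a fraction $1/r_t$
of the remaining concepts, and the test succeeds because $te^{-r_t}<1$. So
failure implies $c_t\in\cl_{r_t}(W)$.

Let $W_\tau=\{c_s:s<t,\ \ell_s\le\tau\}$. Among the indices $s<t$ for which
$c_t$ is consistent with $T_s$ (the index $1$ is one of them), choose one with
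the largest $\ell_s$. Set $\tau\la\ell_s$ and $T\la T_s$. While $\tau<t$ and
the test succeeds for $W_\tau$, replace $T$ by the sample that the test has
found and increase $\tau$ by $1$. Finally set $\ell_t=\tau$ and $T_t=T$. All of
this takes polynomial time.

Before and after each iteration, $T$ rules out all of $W_{\tau-1}$. By the
initial choice of $s$, the concept $c_t$ is not consistent with any $T_{s'}$
for which $\ell_{s'}>\ell_t$. So (I2) is preserved. As for (I1), let
$\ell_t\le\sigma<t$. Then the test has failed for $W_{\ell_t}$, whence
$c_t\in\cl_{r_t}(W_{\ell_t})$. By (I1) for the earlier concepts,
$W_{\ell_t}\seq K_\sigma$. Since $r_\sigma\le r_t$, we obtain $c_t\in K_\sigma$
from~(\ref{eq:closure}).
\end{proof}

\section{Lower Bounds on the Cost of Online Matchings} \label{sec:lower}

An online PBT-teacher commits itself to preferences and to samples.
Section~\ref{subsec:lb-pbt} exploits only the first commitment, and
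Section~\ref{subsec:lb-nc} only the second. In both sections an adversary
chooses the next concept after seeing the teacher's previous decisions. For a
deterministic teacher, this amounts to one fixed sequence of concepts.

\subsection{Irrevocable Preferences} \label{subsec:lb-pbt}

A vertex of the Boolean cube that is less preferred than all its neighbors
needs a full sample. The adversary finds such a vertex by local search, using
the divide-and-conquer method of Llewellyn, Tovey and Trick~\cite{LTT1989}. We
give the details because we need the number of steps up to a constant factor.

\begin{theorem} \label{th:lb-pbt}
Let $2\le n\le|X|$. Every online PBT-teacher can be forced to use a sample of
size at least $n$ within $10\cdot2^n/\sqrt n$ rounds. This remains true if the
teacher may revise all samples after each round, as long as it does not revise
its preferences.
\end{theorem}

\begin{proof}
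Fix $n$ points of $X$, and let $R_0$ be the class of the $2^n$ concepts that
vanish everywhere else. Two members of $R_0$ are \emph{neighbors} if they
differ in exactly one point. To \emph{present} a subset of $R_0$ means to show
the teacher those of its members that it has not yet seen. The \emph{bottom} is
the least preferred concept presented so far. The adversary has won as soon as
all neighbors of the bottom have been presented: the sample of the bottom must
rule out these $n$ neighbors, and each example rules out at most one of them.
Since preferences are not revised, the bottom after presenting a set is either
the previous bottom or a newly presented concept.

Put $q=\lceil\frac12\log n\rceil$. Then $2^q\le n$ and $q\le\sqrt n$. Among the
$n$ points, choose disjoint blocks $X_1,\ldots,X_q$ of sizes
$n_i=\lfloor n/2^i\rfloor\ge n/2^{i+1}$. Let $w_i(c)$ be the number of points
in $X_i$ that $c$ labels with $1$, and let
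$Z_i=\{c\in R_0:w_i(c)=\lfloor n_i/2\rfloor\}$. Unless it wins earlier, the
adversary constructs non-empty classes
$R_0\supseteq R_1\supseteq\ldots\supseteq R_q$ such that the following holds
after stage $i$:
\begin{enumerate}
\item
$|R_i|\le2^{n-i}$, and membership in $R_i$ depends only on the labels of
$X_1\cup\ldots\cup X_i$.
\item Every concept in $R_0\sm R_i$ with a neighbor in $R_i$ has been
presented.
\item The bottom, if there is one, belongs to $R_i$.
\end{enumerate}
These conditions hold for $i=0$, when nothing has been presented.

In stage $i\ge1$, the adversary first presents the non-empty set
$R_{i-1}\cap Z_i$. The resulting bottom $f$ belongs to $R_{i-1}$. Then it
presents the neighbors of $f$. If $f$ is still the bottom, the adversary has
won. Otherwise the new bottom $f'$ is a neighbor of $f$ that had not been
presented before. Therefore $f'\in R_{i-1}\sm Z_i$. Let $R_i$ consist of all
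$c\in R_{i-1}$ for which $w_i(c)$ lies strictly on the same side of
$\lfloor n_i/2\rfloor$ as $w_i(f')$. Each side accounts for at most half of the
labelings of $X_i$, so the first and the third condition hold. The value of
$w_i$ changes by at most $1$ between neighbors. Hence a neighbor of a member of
$R_i$ lies in $R_i$, in $R_{i-1}\cap Z_i$, or outside $R_{i-1}$. This gives the
second condition.

After stage $q$, the adversary presents $R_q$. The bottom then belongs to $R_q$
and all its neighbors have been presented, so the adversary has won.

It remains to count the rounds. The standard estimate
$\binom a{\lfloor a/2\rfloor}\le2^a/\sqrt a$ and the first condition give
$|R_{i-1}\cap Z_i|\le2^{n-i+1}/\sqrt{n_i}$. Moreover
$qn\le n^{3/2}\le2\cdot2^n/\sqrt n$. The number of presented concepts is
therefore at most
\[
\sum_{i=1}^q\frac{2^{n-i+1}}{\sqrt{n_i}}+qn+2^{n-q}
\le\frac{2^n}{\sqrt n}\left(2^{3/2}\sum_{i\ge1}2^{-i/2}+2+1\right)
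<10\cdot\frac{2^n}{\sqrt n} \enspace . \qedhere
\]
\end{proof}

\noindent
Together with Theorem~\ref{th:upper}, this determines the online cost up to an
additive constant:

\begin{corollary} \label{cor:main}
Let $m\ge256$ and $|X|\ge\lambda(m)$. Let $k^*(m)$ be the least cost that an
online PBT-teacher over $X$ can guarantee on all sequences of at most $m$
concepts. Then
\[
\log m+\tfrac12\log\log m-5\ <\ k^*(m)\ <\ \log m+\tfrac12\log\log m+3
\enspace .
\]
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{th:upper}, since the first sample has
size less than $h_1=3$. For the lower bound, put $L=\log m\ge8$ and
$n=\lfloor\lambda(m)\rfloor-4$. Then $n>\lambda(m)-5\ge L/2$ and
$2^n\le m\sqrt L/16$. Hence $10\cdot2^n/\sqrt n\le(10\sqrt2/16)\,m<m$, and
Theorem~\ref{th:lb-pbt} applies.
\end{proof}

Put differently, with a budget of $k$ examples, the number of concepts that an
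online PBT-teacher can always accommodate is $\Theta(2^k/\sqrt k)$. For a
teacher who knows the class in advance, it is $2^{k+1}-1$.

\subsection{Irrevocable Samples} \label{subsec:lb-nc}

For a known class, no-clash teaching can be cheaper than preference-based
teaching. On the powerset, it saves a factor of about $2$~\cite{KSZ2019}. One
might hope for a similar saving online, or for a teacher that does much better
whenever the class turns out to be easy. Neither is possible.

\begin{theorem} \label{th:lb-nc}
Let $m\ge256$ and $|X|\ge m\log m$. Every online no-clash teacher can be forced
to use a sample of size at least $\lfloor\log m-2\log\log m\rfloor$ within $m$
rounds, in such a way that the presented concepts form a class of RTD at
most~$1$.
\end{theorem}

\begin{proof}
Put $L=\log m$, $k=\lfloor L-2\log L\rfloor-1\ge1$ and $n=(k+1)m\le mL$. Fix a
set $X_0\seq X$ of size $n$. All presented concepts will vanish outside $X_0$.
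Examples outside $X_0$ then rule out no concept, and we may discard them from
the teacher's samples.

The adversary maintains samples $\eset=F_0\seq F_1\seq\ldots$ over $X_0$, each
of which gives at most one label to any point. A sample $T$ over $X_0$ is
called \emph{open in round $t$} if $|T|\le k$, if $T\cup F_{t-1}$ gives at most
one label to any point, and if $T$ is not realizable by $C_{t-1}$. A uniformly
random labeling of $X_0$ that extends $F_{t-1}$ is consistent with any given
open sample with probability at least $2^{-k}$. So the adversary can present a
concept $c_t$ that is consistent with $F_{t-1}$ and with at least a fraction
$2^{-k}$ of the open samples. If $|M(c_t)|>k$, the adversary stops. Otherwise
it picks a point $z_t\in X_0$ that does not occur in $F_{t-1}\cup M(c_t)$, and
it sets
\[
F_t=F_{t-1}\cup M(c_t)\cup\{(z_t,1-c_t(z_t))\} \enspace .
\]
Such a point exists for $t\le m$, because each round adds at most $k+1$
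examples.

Every later concept differs from $c_t$ at $z_t$. Hence the concepts are
distinct. Moreover, if later concepts are preferred to earlier ones, then the
samples $\{(z_t,c_t(z_t))\}$, together with the empty sample for the final
concept, have the PBT-property. So the RTD is at most~$1$.

It remains to show that the adversary stops within $m$ rounds. The concept
$c_t$ is consistent with $M(c_s)$ for all $s<t$. To avoid a clash, $M(c_t)$
must therefore rule out all of $C_{t-1}$. It follows that $M(c_t)$ is open in
round $t$ unless $|M(c_t)|>k$. In round~$1$, the number of open samples is at
most $(2n+1)^k\le m^{2L}<e^{1.4L^2}$. A sample that is open in round $t+1$ was
open in round $t$, and $c_t$ is not consistent with it. Since
$2^k\le m/(2L^2)$, the number of open samples in round $m$ is less than
\[
e^{1.4L^2}\bigl(1-2^{-k}\bigr)^{m-1}
\le\exp\left(1.4L^2-2L^2\cdot\frac{m-1}m\right)<1 \enspace .
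\]
Thus $|M(c_m)|\ge k+1$ if round $m$ is reached.
\end{proof}

The \emph{competitive ratio} of an online teacher is the largest quotient of
its cost and the least cost achievable, in the same model, when the presented
class is known in advance. The latter is at least $1$ for every class of two or
more concepts. Theorems~\ref{th:upper} and~\ref{th:lb-nc} therefore give:

\begin{corollary}
Consider sequences of at least two and at most $m$ concepts over a domain with
at least $m\log m$ points. For online no-clash teachers as well as for online
PBT-teachers, the optimal worst-case cost and the optimal competitive ratio are
both $\log m\pm O(\log\log m)$.
\end{corollary}

For the no-clash model, our results place the second-order term between
$-2\log\log m$ and $\frac12\log\log m$ but do not determine it. We also do not
know whether a polynomial-time online teacher can achieve cost $O(\log t)$.

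\end{document}
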